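# On De-anonymizability with Seed Knowledge: A Short Proof for Independent-Edge Networks and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Li, Gong, Mittal and Beyah (NDSS 2015) gave conditions under which two edge samples of a network can be matched perfectly, or up to $\epsilon n$ errors, from seeds or from the overall structure. In this paper, we derive such conditions from one tail bound proved by the Cauchy–Schwarz inequality. The proof needs no cycle decomposition, coloring, or transfer matrix. Under the Erdős–Rényi model, we obtain all of their theorems at full strength. For arbitrary networks, we show that their theorems are false as stated, because edge densities do not detect symmetry. We prove them, with the same constants, after replacing each density by the *collision rate* for which it stands in the original argument. The corrected theorems cover every network with independent edges, and hence every fixed graph. The corrected seed theorem assumes uniformly random seeds and matches users by counting common seed neighbors.**

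## I. Introduction

An anonymized social network can often be re-identified by aligning it with a second network on the same users. Ji et al. [1] quantified when this is possible, first under the Erdős–Rényi (ER) model [1, Thms. 1–5] and then for an arbitrary network [1, Thms. 6–10].

Every such result must bound the probability that a given wrong mapping scores as well as the true one. The score difference is a sum over pairs of users, and its terms are dependent. The usual proofs deal with this by studying the cycles in which the mapping permutes the pairs. We use only the fact that *the data of each pair enters at most two terms*.

**Contributions:**

(i) We give a short, self-contained bound on this probability for any network with independent edges (Lemmas 1 and 2). Its only model-specific step is the computation of two probabilities.

(ii) We deduce all the ER results of [1], for the same attacks and under slightly weaker hypotheses (Theorems 1 and 2).

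(iii) We give counterexamples to [1, Thms. 6–10] (Proposition 1), so these statements cannot be proved as printed.

(iv) We prove corrected versions for independent-edge networks, including all fixed graphs (Theorems 3 and 4). Collision rates replace densities, and the seed attack counts common neighbors among uniformly random seeds. The original conditions suffice whenever the collision rates are at most the densities, which the proof sketches in [1] take for granted (Corollary 1).

## II. Related Work

### A. Proofs of De-anonymizability

Pedarsani and Grossglauser [2] introduced the sampling model and the union bound over mappings grouped by their number of errors. We keep both. The sketches in [1] sort the edges into four classes, model the contribution of each class as a binomial variable, and quote a comparison lemma from [2].

Cullina and Kiyavash [3] handle the dependence with a generating function for cyclic binary sequences, which they evaluate through three combinatorial lemmas. Wu, Xu and Yu [4] use the eigenvalues of a transfer matrix on each cycle. Both methods give better constants than [1] or this paper.

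The closest proof to ours, and the simplest earlier one we know, is that of Onaran, Garg and Erkip [5] for sparse block models. They write the score difference as a sum of $\{-1,0,1\}$-valued terms and decompose its dependency graph into cycles. They then construct a balanced three-coloring, apply a Chernoff bound to each color, and recombine the three bounds. We share their use of three-valued terms and the Chernoff computation, and we remove the other steps.

Scoring a candidate by common seed neighbors is also a known idea; see, e.g., [6].

### B. Concentration under Limited Dependence

Inequality (4) in the Appendix is the simplest case of Finner's generalized Hölder inequality [7]. Tail bounds for families in which each independent variable is read a bounded number of times are due to Gavinsky et al. [8], and an exponential-moment proof appears in [9]. Lemma 1 is a signed variant of those bounds. We prove it from scratch but claim no novelty for its method. Our contribution is its application to this problem.

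### C. Symmetry

It is well known that symmetry obstructs matching [3][10][11]. Arroyo et al. [10] give conditions for matching a fixed graph to a noisy copy in terms of the distance between the graph and its relabelings. Vassaux [12] studies partial alignment through a self-overlap parameter. Our collision rate is a quantity of the same kind.

## III. System Model, Assumption, and Definition

**Data Model.** The underlying graph $G$ has user set $V=\{1,\dots,n\}$, where $n\ge2$. Each unordered pair $e$ of users is an edge with probability $p_e$, independently of the others. The choice $p_e\equiv p$ is the ER model, and the choice $p_e\in\{0,1\}$ gives an arbitrary fixed graph.

**Graph Sampling.** The anonymized graph $G^a$ and the auxiliary graph $G^u$ each retain every edge of $G$ independently with probability $s\in(0,1]$. Let $a_e$ and $b_e$ indicate whether $e$ lies in $G^a$ and in $G^u$, respectively. The variables $X_e=(a_e,b_e)$ are independent.

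**De-anonymization.** A set $S$ of $\Lambda$ seeds is chosen independently of the graphs, and $A=V\setminus S$. The attacker sees $G^u$ and a copy of $G^a$ in which the labels of $A$ are shuffled uniformly. In the analysis we call users by their true names.

A *scheme* is a permutation $\sigma$ of $V$ that fixes every seed, and the correct scheme $\sigma_0$ is the identity. If $\sigma$ has $k$ errors, $V_k$ is the set of users it moves and $V_0=V\setminus V_k$.

We call $G^a$ *$(1-\epsilon)$-de-anonymizable* if some attack identifies at least $(1-\epsilon)n$ users, seeds included, with probability tending to 1. We take $\epsilon n$ to be an integer. Perfect de-anonymizability is the case $\epsilon=0$.

**Measuring $\sigma$.** The *overall attack* minimizes the edge difference $\Delta_\sigma=2\sum_e|a_e-b_{\sigma(e)}|$ of [1]. Let $F_\sigma=\{e:\sigma(e)\ne e\}$. Since $|a-b|=a+b-2ab$ for bits, and $\sigma$ permutes the pairs,

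$$\Delta_\sigma-\Delta_{\sigma_0}=4\sum_{e\in F_\sigma}a_e\,(b_e-b_{\sigma(e)}).\tag{1}$$

A *seed attack* treats each $i\in A$ separately. It picks the $j\in A$ that minimizes $D(i,j)$, as in [1], or the one that maximizes $C(i,j)$, where

$$D(i,j)=\sum_{v\in S}|a_{iv}-b_{jv}|,\qquad C(i,j)=\sum_{v\in S}a_{iv}b_{jv}.$$

**The Rate Function.** All conditions in [1] are built from

$$\varphi(\gamma)=\frac{s^3(1-\gamma)^2}{4(2-s-s\gamma)}\quad(0\le\gamma<1),\qquad\varphi(1)=0.$$

With $x=1-\gamma$, this equals $\frac{s^3}{4}\cdot\frac{x}{s+2(1-s)/x}$. Hence $\varphi$ is decreasing in $\gamma$, and $\varphi\le1/4$.

We quote the conditions of [1] with denominators cleared. Each contains an additive term $c$, equal to $1$, $\ln(2(n-\Lambda))$, $\ln(2(n-\Lambda-1))$, or $\ln(2(n-\epsilon n-\Lambda))$. Whenever there is something to prove, $0\le c\le\ln(2n)$. Our theorems do not need this term.

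## IV. Quantification under the Erdős–Rényi Model

### A. Seed based Quantification

We begin with the tail bound. All proofs are given in full in the Appendix.

**Lemma 1.** *Let $(\xi_e)_{e\in F}$ be finitely many $\{-1,0,1\}$-valued functions of finitely many independent random variables, each of which enters at most two of the $\xi_e$. Put $\alpha=\sum_e\Pr(\xi_e=1)$ and $\beta=\sum_e\Pr(\xi_e=-1)$. If $\alpha>\beta$, then*

$$\Pr\Big(\sum_e\xi_e\le0\Big)\le\exp\Big(-\frac{(\alpha-\beta)^2}{4(\alpha+\beta)}\Big).$$

**Theorem 1.** *Let $p_e\equiv p$. If $\Lambda p\,\varphi(p)\ge2\ln n$, then with probability at least $1-1/n$, minimizing $D$ identifies every user in $A$.*

### B. Overall Structure and Error Toleration

The next lemma holds for arbitrary $p_e$, so it also serves in Section V.

**Lemma 2.** *Let $\pi$ be an injective map from a set $F$ of pairs to pairs, with $\pi(e)\neq e$ for all $e\in F$. Define its mass and its collision rate by*

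$$m=\sum_{e\in F}p_e,\qquad\gamma=\frac1m\sum_{e\in F}p_e\,p_{\pi(e)},$$

*with $\gamma=1$ if $m=0$. Then*

$$\Pr\Big(\sum_{e\in F}a_e(b_e-b_{\pi(e)})\le0\Big)\le\exp(-m\,\varphi(\gamma)).$$

For a fixed graph, $\gamma$ is the fraction of the edges in $F$ that $\pi$ sends to edges. Under the ER model, $\gamma=p$ whenever $m>0$.

**Theorem 2.** *Let $p_e\equiv p$ and $N_k=k(n-k/2-1)$.*

*(i) Every scheme $\sigma$ with $k\ge2$ errors satisfies $\Pr(\Delta_\sigma\le\Delta_{\sigma_0})\le\exp(-N_k\,p\,\varphi(p))$.*

*(ii) Suppose that $N_k\,p\,\varphi(p)\ge(k+2)\ln n$ whenever $\max\{1,\epsilon n\}<k\le n-\Lambda$. Then with probability at least $1-1/n$, every scheme with more than $\epsilon n$ errors has $\Delta_\sigma>\Delta_{\sigma_0}$.*

Theorem 1 contains [1, Thms. 1 and 2]. Theorem 2 with $\epsilon=0$ contains [1, Thm. 3 and Cor. 1]. The hypothesis of [1, Thms. 4 and 5] says that the condition of Theorem 1 or that of Theorem 2(ii) holds with $c$ added to its right side. Those theorems therefore follow as well.

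## V. Quantification in General Scenarios

Let $q=\Lambda/n$ and $d_i=\sum_{v\ne i}p_{iv}$. For disjoint sets $U,W\subseteq V$, let $m_U$ be the sum of $p_e$ over pairs inside $U$, and $m_{U,W}$ the sum over pairs joining $U$ to $W$. For a fixed graph these quantities are degrees and edge counts. Put

$$\rho_U=\frac{m_U}{\binom{|U|}2},\qquad\gamma_{U,W}=\frac{m_{U,W}}{|U||W|},\qquad M_\sigma=m_{V_0,V_k}+m_{V_k}-\frac k2.$$

The main claim of [1], its Theorem 10, is that an arbitrary network is $(1-\epsilon)$-de-anonymizable under either of the conditions

$$q\,d_i\,\varphi(\gamma_{S,A})\ge2\ln n+c,\tag{2}$$

$$M_\sigma\,\varphi(\max\{\gamma_{V_0,V_k},\rho_{V_k}\})\ge(k+2)\ln n+c.\tag{3}$$

Here $i$ ranges over the users to be identified, and $\sigma$ over the schemes with $k>\epsilon n$ errors. Theorems 6–9 of [1] are the versions for one user, for one scheme, and for $\epsilon=0$.

### A. Densities Are Not Sufficient

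**Proposition 1.** *Fix $s\in(0,1]$ and let $n$ be large.*

*(i) Let $n=t^2$ with $t$ even, let $G$ consist of $t$ disjoint cliques of size $t$, and let $S$ be any set of $n/4$ seeds. Then (2) holds for every user, and (3) holds for every scheme with more than $n/2$ errors. Yet every attack identifies at most $\sqrt n$ non-seeds in expectation, so $G^a$ is not $\frac12$-de-anonymizable.*

*(ii) Let $G=K_{n/2,n/2}$ and $\Lambda=n-2$, with both non-seeds on the same side. (For random seeds, this has probability tending to $1/2$.) Then (3) holds for every $\sigma\neq\sigma_0$, yet no attack is perfect with probability above $1/2$.*

Part (i) refutes [1, Thms. 6, 7, 9 and 10], and part (ii) refutes [1, Thm. 8]. The gap is the same throughout. The sketches assume that a wrongly mapped edge lands on an edge with probability equal to an average density, whereas under an automorphism it always does. The collision rate is the true value of this probability.

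### B. Seed based Quantification

For $i\ne j$, let $\gamma_{ij}$ be the collision rate of the map $iv\mapsto jv$, where $v\ne i,j$. In a fixed graph, it is the fraction of the neighbors of $i$, other than $j$, that are adjacent to $j$.

**Theorem 3.** *Let the $p_e$ be arbitrary, and let $S$ be a uniformly random $\Lambda$-subset of $V$. With probability at least $1-1/n$, maximizing $C$ identifies every $i\in A$ that satisfies*

$$q\,d_i\,\varphi(\gamma_{ij})\ge2\ln n\quad\text{for all }j\in A\setminus\{i\}.$$

*In particular, $G^a$ is $(1-\epsilon)$-de-anonymizable if at least $n-\epsilon n-\Lambda$ non-seeds satisfy this condition.*

We use $C$ because $D$ is biased when degrees differ. If $i$ has $r>0$ seed neighbors and $j$ is isolated, then $\mathbb E D(i,j)=sr$ and $\mathbb E D(i,i)=2s(1-s)r$. The wrong candidate then has the better mean score whenever $s<1/2$.

### C. Overall Structure and Error Toleration

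Let $\gamma_\sigma$ be the collision rate of $\sigma$ on $F_\sigma$.

**Theorem 4.** *Let the $p_e$ and the seed set be arbitrary.*

*(i) Every scheme $\sigma\ne\sigma_0$ satisfies $\Pr(\Delta_\sigma\le\Delta_{\sigma_0})\le\exp(-M_\sigma\,\varphi(\gamma_\sigma))$.*

*(ii) Suppose that $M_\sigma\,\varphi(\gamma_\sigma)\ge(k+2)\ln n$ for every scheme with $k>\epsilon n$ errors. Then with probability at least $1-1/n$, all these schemes have $\Delta_\sigma>\Delta_{\sigma_0}$. Hence $G^a$ is $(1-\epsilon)$-de-anonymizable, and for $\epsilon=0$ the unique minimizer is $\sigma_0$.*

Since $\varphi$ is decreasing and $c\ge0$, the original conditions become valid once their tacit assumption is added.

**Corollary 1.** *For uniformly random seeds, condition (2) gives the de-anonymizability claimed in [1], by maximizing $C$, provided that $\gamma_{ij}\le\gamma_{S,A}$ for all distinct $i,j\in A$. Condition (3) gives the conclusions claimed in [1], provided that $\gamma_\sigma\le\max\{\gamma_{V_0,V_k},\rho_{V_k}\}$ for the schemes concerned.*

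## VI. Discussion and Limitations

**Discussion.** The proof for the overall attack consists of Cauchy–Schwarz, Markov's inequality, two probabilities, and a union bound. Lemma 2 never examines the orbits of $\pi$, and it does not need identically distributed terms. This is why one argument covers ER graphs and fixed graphs, with or without tolerated errors. Its proof also leaves a spare factor $1/s$ in the exponent; see (6).

**Limitations.** (i) The assumption of Corollary 1 is restrictive, since the collision rates of a clustered graph can far exceed its densities. Our results therefore do not validate the numerical evaluation in [1], which rests on (2) and (3).

(ii) Our conditions are only sufficient. The sharp ER threshold requires a finer analysis [4].

(iii) As in [1], no efficient algorithm is claimed for the overall attack.

## VII. Conclusion

One elementary tail bound proves the ER quantification of [1] in full. The general quantification of [1] fails on highly symmetric graphs. With collision rates in place of densities, and common-neighbor scoring for random seeds, the same computation proves it for all networks with independent edges.

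## Appendix

***Proof of Lemma 1:*** Let $g_e\ge0$ be bounded functions such that each independent variable enters at most two of them. We claim that

$$\mathbb E\prod_e\sqrt{g_e}\le\prod_e\sqrt{\mathbb E g_e}.\tag{4}$$

Let $\mathbb E_X$ denote averaging over one variable $X$. At most two functions $g,h$ involve $X$; use the constant 1 for any that is missing. By Cauchy–Schwarz, $\mathbb E_X\sqrt{gh}\le\sqrt{\mathbb E_Xg}\,\sqrt{\mathbb E_Xh}$. So replacing every $g_e$ by $\mathbb E_Xg_e$ does not decrease the left side of (4), and it gives no function a new argument. Doing this for each variable in turn proves (4).

Now put $z=\frac{\alpha+\beta}{2\alpha}\in[\frac12,1)$ and $w_e=\mathbb E z^{\xi_e}$. Then

$$\sum_e(1-w_e)=(1-z)\alpha-(z^{-1}-1)\beta=\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}.\tag{5}$$

By Markov's inequality, (4), and $w\le\exp(w-1)$,

$$\Pr\Big(\sum_e\xi_e\le0\Big)\le\mathbb E\prod_e\sqrt{z^{\xi_e}}\le\prod_e\sqrt{w_e}\le\exp\Big(-\frac12\sum_e(1-w_e)\Big).$$

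Substituting (5) finishes the proof. □

***Proof of Lemma 2:*** We may assume $\gamma<1$. Put $\xi_e=a_e(b_e-b_{\pi(e)})$. Since $\pi$ is injective, $X_f$ can enter only $\xi_f$ and $\xi_{\pi^{-1}(f)}$. Since $\pi(e)\ne e$,

$$\Pr(\xi_e=1)=s^2p_e(1-sp_{\pi(e)}),\qquad\Pr(\xi_e=-1)=s^2(1-s)\,p_e\,p_{\pi(e)}.$$

Summing gives $\alpha=s^2m(1-s\gamma)$ and $\beta=s^2m(1-s)\gamma$. Thus $\alpha-\beta=s^2m(1-\gamma)>0$ and $\alpha+\beta\le s^2m(2-s-s\gamma)$. Therefore

$$\frac{(\alpha-\beta)^2}{4(\alpha+\beta)}\ge\frac{m\,\varphi(\gamma)}s\ge m\,\varphi(\gamma),\tag{6}$$

and Lemma 1 applies. □

***Proof of Theorem 1:*** The hypothesis forces $0<p<1$ and $\Lambda\geq 1$. For distinct $i,j\in A$, the difference $D(i,j)-D(i,i)$ is the sum over $v\in S$ of the independent terms

$$\xi_v=|a_{iv}-b_{jv}|-|a_{iv}-b_{iv}|.$$

Each has mean $2ps(1-ps)-2ps(1-s)=2ps^2(1-p)$. Each is nonzero exactly when $b_{iv}\ne b_{jv}$, which has probability $2ps(1-ps)$. Lemma 1 and $1-ps\le2-s-ps$ give

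$$\Pr\big(D(i,j)\le D(i,i)\big)\le\exp\Big(-\frac{\Lambda ps^3(1-p)^2}{2(1-ps)}\Big)\le\exp(-2\Lambda p\,\varphi(p))\le n^{-4}.$$

Sum over the fewer than $n^2$ pairs $(i,j)$. □

***Proof of Theorems 2 and 4:*** (i) A pair that meets $V_k$ lies in $F_\sigma$ unless $\sigma$ swaps its two users, and at most $k/2$ pairs are swapped. So $F_\sigma$ has mass at least $M_\sigma$. Under the ER model, its mass is

$$p|F_\sigma|\ge p\Big(k(n-k)+\binom k2-\frac k2\Big)=pN_k.$$

Apply (1) and Lemma 2 with $\pi=\sigma$.

(ii) At most $\binom nk k!\le n^k$ schemes have $k$ errors. By (i), the probability that some scheme with more than $\epsilon n$ errors has $\Delta_\sigma\le\Delta_{\sigma_0}$ is at most $\sum_{k=2}^n n^k\,n^{-k-2}\le1/n$. □

***Proof of Theorem 3:*** We may assume $\Lambda\le n-2$. Fix $i\ne j$ with $q\,d_i\,\varphi(\gamma_{ij})\ge2\ln n$. Since $\varphi\le1/4$, we have $d_i\ge8\ln n>4$. So the map $iv\mapsto jv$, $v\ne i,j$, has mass $m\ge d_i-1\ge\frac34d_i$.

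For this map, take $\xi_v=a_{iv}(b_{iv}-b_{jv})$, $z$, and $w_v=\mathbb E z^{\xi_v}$ as in the proofs of the lemmas. By (5) and (6),

$$\sum_{v\ne i,j}(1-w_v)\ge2m\,\varphi(\gamma_{ij})\ge\frac{3\ln n}q.$$

Condition on $i,j\in A$. Then $S$ is a uniform $\Lambda$-subset of $V\setminus\{i,j\}$, and $C(i,i)-C(i,j)=\sum_{v\in S}\xi_v$. The $\xi_v$ are independent of each other and of $S$.

Maclaurin's inequality [13] states that, for a list of nonnegative numbers, the average product over its $\Lambda$-subsets is at most the $\Lambda$-th power of its mean. Combining this with Markov's inequality and $\Lambda/(n-2)\ge q$, we obtain

$$\Pr\big(C(i,i)\le C(i,j)\mid i,j\in A\big)\le\mathbb E_S\prod_{v\in S}w_v\le\Big(\frac{\sum_vw_v}{n-2}\Big)^{\Lambda}\le\exp\Big(-q\sum_v(1-w_v)\Big)\le n^{-3}.$$

Sum over the fewer than $n^2$ pairs $(i,j)$. □

***Proof of Proposition 1:*** Suppose that every permutation of a set $T\subseteq A$ is an automorphism of the fixed graph $G$. We first show that any attack identifies at most one member of $T$ in expectation.

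Let $\tau$ be the hidden shuffle, and let $h(y)$ be the attacker's guess for the anonymous node $y$. For a permutation $\theta$ of $T$, the triples $(G^a,G^u,\tau)$ and $(\theta G^a,G^u,\tau\theta^{-1})$ have the same law and produce the same observation. Hence $\Pr(h(\tau x)=x)=\Pr(h(\tau x')=x)$ for all $x,x'\in T$. It follows that

$$\sum_{x\in T}\Pr(h(\tau x)=x)=\frac1{|T|}\sum_{x'\in T}\Pr(h(\tau x')\in T)\le1.$$

(i) Every degree is $t-1$, so $\gamma_{S,A}\le(t-1)/|A|\le2/t$. The left side of (2) is therefore $\Theta(t)$, while the right side is $O(\ln n)$.

For $k>n/2$, we have $\gamma_{V_0,V_k}\le(t-1)/k\le2/t$ and $\rho_{V_k}\le(t-1)/(k-1)\le2/t$. At least $k(t-1)/2$ edges meet $V_k$, so $M_\sigma\ge k(t-2)/2$. The left side of (3) is therefore $\Omega(kt)$, while the right side is $O(k\ln n)$.

Taking $T$ to be the non-seeds of each clique in turn shows that at most $t$ non-seeds are identified in expectation. By Markov's inequality, the required $n/4$ are identified with probability at most $4/t$.

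(ii) The only wrong scheme swaps the two non-seeds. It has $\rho_{V_2}=0$, $\gamma_{V_0,V_2}=\frac n{2(n-2)}\to\frac12$, and $M_\sigma=n-1$, so (3) holds for large $n$. Taking $T=A$ shows that both non-seeds are identified with probability at most $1/2$. □
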